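# Online Repair with a Sample: A Dichotomy for Simultaneously Optimizing All Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation clustering, ranking from pairwise comparisons, and fitting a hierarchy to distances are instances of one task: relabel a few pairs of a complete graph so that no bad triangle remains. Davies, Moseley, and Newman showed that a random sample lets an online algorithm for correlation clustering approximate all $\ell_p$-norms of the disagreement vector at once. They asked which other problems benefit from a sample.

We answer this question for every bad-triangle problem in which a single missing label can always be filled in. A condition on three labels decides the answer. When it holds, one polynomial-time algorithm, given an $\varepsilon$-fraction of the vertices, is $O(\varepsilon^{-4}\log^6 n)$-competitive for all monotone symmetric norms simultaneously, with high probability. This covers rankings, rankings with ties, group synchronization, and ultrametrics with any number of levels.

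When the condition fails, every online algorithm is $\Omega(n^{1-1/p})$-competitive for the $\ell_p$-norm, even with a sample or in random order. Moreover, some inputs have no solution that is within $o(\sqrt n)$ of optimal for both $\ell_1$ and $\ell_\infty$.

## 1 Introduction

In correlation clustering [BBC04], each pair of $n$ items is labeled $+$ or $-$. The labels describe a clustering exactly when no triangle has the pattern $(+,+,-)$. Many other structures have a description of this kind. A tournament is a ranking when it has no cyclic triangle. A table of distances is an ultrametric, that is, a hierarchical clustering, when no triangle has a unique longest side.

We study these problems together. A *triangle problem* consists of a finite label set $\Sigma$, an involution $\alpha\mapsto\bar\alpha$ on $\Sigma$, and an isomorphism-closed family of *bad* labeled triangles. A labeling $T$ gives each ordered pair of distinct vertices a label, with $T(v,u)=\overline{T(u,v)}$. It is *consistent* if it has no bad triangle.

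Given an arbitrary labeling $I$, we must output a consistent labeling $T$. Its *disagreement vector* records, for each vertex, the number of incident pairs on which $T$ and $I$ differ. The $\ell_1$-norm of this vector measures total error, while the $\ell_\infty$-norm measures the error at the worst-treated vertex [PM16].

Online, each arriving vertex reveals its input labels to the earlier vertices, and its output labels to them are fixed immediately. For correlation clustering this forces a linear competitive ratio [MSS10]. In the *online-with-a-sample* (AOS) model, a random $\varepsilon$-fraction of the vertices is shown first, and the rest arrive adversarially.

Davies, Moseley, and Newman [DMN25] proved that such a sample yields one clustering that is $O(\varepsilon^{-8}\log^4 n)$-competitive for every $\ell_p$-norm. They also proved an $\Omega(n^{1/3})$ lower bound for $\ell_\infty$ in the random-order (RO) model. Their algorithm uses a metric built specifically for correlation clustering, and they ask which problems share this behavior. We address that question.

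> *For which problems does a sample make all norms approximable online, and what goes wrong for the others?*

### Our Contributions

A triangle problem has *amalgamation* if, whenever all pairs but one are labeled and no triangle is bad, the last pair can be labeled consistently. This is the strong amalgamation property from Fraïssé's theory [Fra54]. All the problems above have it, and we assume it throughout.

Two labels are *interchangeable* if replacing one by the other never affects whether a triangle is bad. Such labels can be merged at no cost, since a solution can always use the variant that appears in the input. We therefore assume that no two labels are interchangeable.

A *$\delta$-chain* is a sequence of vertices $b_1,b_2,\ldots$ with $T(b_i,b_l)=\delta$ whenever $i<l$.

**Definition 1.** Labels $\alpha\ne\alpha'$ and $\delta$ form a *free triple* if $\delta$-chains are consistent, and no triangle $xab$ with $T(a,b)=\delta$ and $T(x,a),T(x,b)\in\{\alpha,\alpha'\}$ is bad.

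Checking a triple means inspecting five triangles. Informally, a free triple lets a new vertex make arbitrarily many independent binary choices.

**Theorem 1.** *Fix a triangle problem with amalgamation.*

1. *Suppose it has no free triple. For every $0<\varepsilon\le1$, a polynomial-time AOS algorithm outputs a single labeling that, with probability at least $1-1/n$, is $O(\varepsilon^{-4}\log^6 n)$-competitive for every monotone symmetric norm.*
2. *Suppose it has a free triple, and fix $\varepsilon<1$. The following hold for infinitely many $n$, regardless of running time.*
   - *(a) For $1<p\le\infty$, every randomized algorithm in the AOS or RO model is $\Omega(n^{1-1/p})$-competitive for $\ell_p$.*
   - *(b) If an AOS algorithm always has expected $\ell_\infty$-cost at most $c\cdot\mathsf{OPT}_\infty+\beta$, then $c+\beta=\Omega(\sqrt n)$.*
   - *(c) On some input, every consistent labeling is a factor $\Omega(\sqrt n)$ from optimal for $\ell_1$ or for $\ell_\infty$.*

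| No free triple: polylogarithmic | Free triple: polynomial |
|---|---|
| Correlation clustering | Triangle-free graphs |
| Rankings, with or without ties | Partial orders |
| Ultrametrics | Metrics with distances in $\{1,2,3\}$ |
| Synchronization over a finite group | |

Within this family, a polylogarithmic all-norms solution can therefore be found online with a sample exactly when one always exists offline.

The theorem also compares the two online models. If a problem has ratio $n^{o(1)}$ in the RO model for some fixed $p>1$, then it has a polylogarithmic ratio for all norms in the AOS model. The converse fails by [DMN25].

Our algorithm depends on the problem mainly through a parameter that we call *width* (Definition 2).

**Theorem 2.** *For a triangle problem with amalgamation and width $m$, the guarantee of Theorem 1(1) holds with ratio $\mathrm{poly}(m)\cdot\varepsilon^{-4}\log^6(n|\Sigma|)$. The running time is polynomial in $n$ and $|\Sigma|$. The arrival order may depend on the sample and on all of the algorithm's random choices.*

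**Corollary 3.** *An ultrametric can be fitted to arbitrary positive distances in the AOS model with ratio $O(\varepsilon^{-4}\log^6n)$ for all monotone symmetric norms simultaneously, with high probability. Here each modified distance is one disagreement.*

For correlation clustering itself, the specialized bounds of [DMN25] have fewer logarithmic factors. Our contribution is the classification and an algorithm for its entire positive side.

### 1.1 Related work

**Prior work offline.** Ailon, Charikar, and Newman [ACN08] analyzed clustering and ranking together by charging to bad triangles. For $\ell_1$, ranking has an approximation scheme [KS07], and ultrametric fitting with minimum disagreements has a constant-factor approximation [CFLM22]. Correlation clustering has constant-factor approximations for each $\ell_p$-norm [PM16, KMZ19] and for all norms at once [DMN24, CLY25]. We know of no earlier all-norms guarantee for ultrametric fitting, even offline.

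Austin and Tao [AT10] repair hereditary properties using a random set of reference vertices. Their guarantees are additive, so they do not give competitive ratios.

**Prior work online.** The Pivot algorithm of [ACN08] is constant-competitive for $\ell_1$ in random order. In adversarial order, correlation clustering admits a constant ratio when its weights are metric [DMN26].

**Prior work in the AOS model.** The model is due to Kaplan, Naori, and Raz [KNR20]. Lattanzi et al. [LMVWZ21] obtained the ratio $\Theta(1/\varepsilon)$ for $\ell_1$ correlation clustering. Other applications include Steiner tree, facility location, load balancing, and set cover [AFGS22, GKL24, HKLNP26]. The closest work to ours is [DMN25]. From it and [LMVWZ21] we take the use of sampled reference vertices, and from [DMN25] the use of independent subsamples.

### 1.2 Technical overview

**Finding suspect pairs.** We mark pairs that lie in many bad triangles, halving the threshold in each round. This is greedy covering in the local style of Parnas and Ron [PR07], and the sample suffices to evaluate it. Bounded width implies that the resulting graph has nearly optimal degrees in every norm.

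**Choosing anchors.** Relabeling a suspect pair can create new bad triangles, and repairs can cascade. We prevent this by fixing each vertex's labels to a set of sampled *anchors*, which act as a net in the sense of Haussler and Welzl [HW87]. Unreliable vertices become anchors less often, and they consult fewer anchors. A vertex that conflicts with an unreliable anchor is treated as equally unreliable. Such anchors are rare enough to pay for this.

**Filling in the remaining labels.** We group vertices into $O(\log n)$ classes by reliability and preserve most input labels within each class. All remaining labels are chosen arbitrarily, subject to consistency. This is safe because a vertex with too many changed labels could make many of those changes independently, which bounded width rules out.

**Lower bounds.** From a free triple we construct many disjoint pairs that are harmless until one last vertex arrives. An offline solution changes each pair once. An online algorithm must put all the disagreements on that last vertex.

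### 1.3 Organization

Section 2 gives definitions, and Section 3 describes the algorithm. Sections 4 and 5 prove Theorem 2. Appendix A contains the probability estimates and verifies the examples. Appendix B relates free triples to width, which gives Theorem 1(1). Appendix C proves Theorem 1(2).

## 2 Preliminaries

### 2.1 The AOS model

The input $I$ on vertex set $V$ is fixed first, with $n=|V|\ge3$. Each vertex joins the sample $S$ independently with probability $\varepsilon$. The algorithm knows $n$ and $\varepsilon$. It labels $S$ and then labels each remaining vertex on arrival.

Let $L=\lceil\log_2(n|\Sigma|)\rceil$; any larger integer also works. Set $\sigma=\varepsilon/5$ and $\rho=\sigma/L$. We use the following mutually independent objects:

- samples $R_0,\ldots,R_{L-1}$ of rate $\rho$;
- samples $R',R'',R'''$ of rate $\sigma$;
- uniform marks $u_v\in[0,1]$, of which only those below $\sigma$ are used.

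A vertex belongs to one of these samples or has a mark below $\sigma$ with some probability $\pi\le\varepsilon$. To simulate them, retain each vertex of $S$ with probability $\pi/\varepsilon$ and draw its data conditioned on this event.

For a nonnegative vector $x$, let $\mathrm{Top}_k(x)$ be the sum of its $k$ largest entries. We use Ky Fan's dominance principle [Bha97]: if $\mathrm{Top}_k(x)\le c\,\mathrm{Top}_k(y)$ for all $k$, then $\|x\|\le c\|y\|$ for every monotone symmetric norm.

### 2.2 Types and width

Let $T$ be consistent on $U$. A *type* is a map $\tau:U\to\Sigma$, viewed as the labels from a new vertex to $U$. Its *conflict graph* consists of the pairs of $U$ that form a bad triangle with the new vertex. The type is *valid* if this graph has no edges.

We say that $U$ is *shattered* if each vertex of $U$ can be given two distinct labels so that every choice of one label per vertex is a valid type. This is Natarajan's notion of shattering [Nat89].

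**Definition 2.** The *width* of a problem is the least $m$ such that, over all consistent labelings, no set of $m$ vertices is shattered and no conflict graph has an induced matching with $m$ edges.

In Sections 3–5 the width is $m$, and $O(\cdot)$ hides factors polynomial in $m$.

**Fact 1 (Filling in).** *Two consistent labelings of $U$ and $U'$ that agree on $U\cap U'$ extend to a consistent labeling of $U\cup U'$.*

*Proof.* Add the vertices $v\in U'\setminus U$ one at a time, and label the missing pairs $vu$ one at a time. At each step, apply amalgamation to $u$, $v$, and the current vertices whose pair with $v$ is already labeled. A suitable label is found by trying all of $\Sigma$. ∎

**Fact 2 (Turán's theorem).** *A digraph with $N$ nodes and at most $\kappa N$ arcs has at least $N/(2\kappa+1)$ nodes that span no arc.*

A vertex $w\notin\{a,b\}$ is a *witness* against label $\gamma$ on $(a,b)$ if the labels $\gamma$, $I(a,w)$, $I(b,w)$ form a bad triangle. We write $W(a,b,\gamma)$ for the set of witnesses.

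## 3 Algorithm Description

Fix a large absolute constant $C$, and set

$$\theta_j=2^j\,\frac{CL}{\rho},\qquad \Delta_j=2^j\,\frac{C\theta_0L}{\sigma^2},\qquad q_j=\frac1{8\Delta_j}.$$

Thus $\theta_0=O(L^2/\varepsilon)$ and $\Delta_0=O(L^3/\varepsilon^3)$.

**Suspect pairs.** We define graphs $\emptyset=H_L\subseteq\cdots\subseteq H_0$. A bad triangle of $I$ is *$j$-live* if none of its pairs is in $H_j$. To obtain $H_j$ from $H_{j+1}$, add each pair $ab$ for which at least $\rho\theta_j/2$ vertices $w\in R_j$ make $abw$ a $(j+1)$-live triangle. Membership of $ab$ depends only on the input on $S\cup\{a,b\}$, so it can be computed once $a$ and $b$ have arrived.

Let $D$ consist of $H_0$ and all pairs of $0$-live triangles. Every bad triangle of $I$ has a pair in $D$. Define the *load*

$$h(v)=\deg_{H_0}(v)+2\cdot\#\{0\text{-live triangles containing }v\},$$

so that $\deg_D(v)\le h(v)$. The algorithm estimates the load by

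$$\hat h(v)=\frac{|N_{H_0}(v)\cap R'|}{\sigma}+\frac{\#\{(a,b)\in R'\times R'':vab\text{ is }0\text{-live}\}}{\sigma^2}.$$

The *rank* $r(v)$ is the least $j\ge0$ with $\hat h(v)\le\Delta_j/4$. Let $n_j$ be the number of vertices of rank $j$. Rank $j$ is *large* if $R'''$ contains at least $\sigma L\Delta_j$ of them.

**Anchors.** A vertex $v$ is a *candidate* if its rank is large and $u_v\le q_{r(v)}$. Given a set $A$ and $s\in A$, the pair $vs$ is *exposed* if $vs\in H_0$, or if $vss'$ is $0$-live for some $s'\in A$. Exposed pairs belong to $D$.

Start with $A=\emptyset$. Scan the candidates in decreasing order of rank, breaking ties by a fixed order. Add a candidate to $A$ if it has no exposed pair. The final set $A$ is the set of *anchors*. It contains no pair of $H_0$ and no $0$-live triangle, so $I$ is consistent on $A$. From now on, exposure refers to this final set unless stated otherwise.

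Put $B_j=\{s\in A:u_s\le q_j\}$, so that $B_0\supseteq B_1\supseteq\cdots$. The *level* of $v$ is the maximum of $r(v)$ and the ranks of the anchors $s$ for which $vs$ is exposed. Let $U_j$ be the set of vertices of level at most $j$. An anchor's level equals its rank.

**Algorithm 1.** Set $T=I$ on $A$, and declare the anchors *clean*. Start with empty classes $X_0,X_1,\ldots$. Process the other sample vertices and then the arriving vertices. For each such vertex $v$:

- **Clean insertion.** Suppose that $r(v)=0$, that $v$ has no $H_0$-neighbor among the earlier vertices, and that it forms no $0$-live triangle with two of them. Copy $I$ between $v$ and all clean vertices, fill in its other labels, and declare $v$ clean.
- **General insertion.** Otherwise, let $j$ be the level of $v$.
  1. Copy $I$ on the unexposed pairs between $v$ and $B_j$. Fill in its other labels to $B_j$.
  2. Consider the type given by these labels on $B_j$ and by $I(v,\cdot)$ on $X_j$. Let $\Gamma$ be its conflict graph with respect to $T$. *Drop* the endpoints of a maximal matching of $\Gamma[X_j]$, and every vertex of $X_j$ with a neighbor in $B_j$. Copy $I$ between $v$ and the rest of $X_j$.
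  3. Fill in all remaining labels of $v$, and add $v$ to $X_j$.

Dropping affects only the current insertion; dropped vertices stay in $X_j$.

Each filling step starts from a valid type. For a clean insertion, this is because the clean vertices span no pair of $H_0$ and no $0$-live triangle. In step 1, a bad triangle on copied labels would be $0$-live and would expose its pairs. In step 2, the dropped vertices cover $\Gamma$. By Fact 1, the algorithm always outputs a consistent labeling, in polynomial time.

### The good event

**Lemma 1.** *With probability at least $1-1/n$, all of the following hold.*

- **(G1)** *Every pair lies in at most $\theta_j$ triangles that are $j$-live. Every pair of $H_j\setminus H_{j+1}$ lies in at least $\theta_j/4$ triangles that are $(j+1)$-live.*
- **(G2)** *Every vertex has $h(v)\le\Delta_{r(v)}$ and $r(v)\le2L$. If $r(v)\ge1$, then $h(v)\ge\Delta_{r(v)}/32$.*
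- **(G3)** *There are $O(n_j)$ vertices of level $j$.*
- **(G4)** *For all $a,b,\gamma$ and $j\le 2L$, the set $Q=W(a,b,\gamma)\setminus(N_D(a)\cup N_D(b))$ either meets $B_j$ or satisfies $|Q\cap U_j|=O(L\Delta_j)$.*

The proof is in Appendix A. This event does not refer to the arrival order or to an optimal solution. We assume it in Sections 4 and 5, where all arguments are deterministic.

## 4 Cost of the Suspect Pairs

Fix any consistent labeling $T^*$, with disagreement vector $y$. A pair on which $T^*$ and $I$ differ is an *error*. Every bad triangle of $I$ contains an error.

**Lemma 2.** *Let $0\le t\le n$ be an integer, and let $Y=\sum_{v:y_v>t}y_v$. There is a number $a_t=O(\theta_0^2t)$ such that*

$$\sum_v\max\{h(v)-a_t,0\}=O(\theta_0Y).$$

*Proof.* Call $v$ *low* if $y_v\le t$. Call a bad triangle *light* if all its errors have two low endpoints, and *heavy* otherwise. Let $j$ be the least index with $\theta_j\ge32t$. We use three observations.

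(i) A pair that is not an error lies in at most $2t$ light triangles.

(ii) If such a pair has two low endpoints, it lies in at most $2t$ bad triangles. By (G1), it is then outside $H_j$.

(iii) At most $\theta_iY$ heavy triangles are $i$-live. Indeed, at most $Y$ errors have an endpoint that is not low, and (G1) applies to each.

**Claim.** *For $i\le j$, each vertex $v$ lies in $O(\theta_i\theta_j)$ light $i$-live triangles.*

*Proof of the claim.* Let $G$ consist of the pairs $ab$ for which $vab$ is light and $j$-live. Take a matching in $G$, and discard its edges $ab$ for which $va$ or $vb$ is an error. There are at most $t$ of these. Each remaining edge is an error, has low endpoints, and lies outside $H_j$.

Draw an arc from a remaining edge $e$ to another edge $e'$ if some $w\in e'$ has an error to an endpoint of $e$, or forms a bad triangle with $e$. There are at most $2t$ vertices $w$ of the first kind. For any other such $w$, the triangle is $j$-live by (ii). Hence the out-degree is at most $2t+\theta_j$.

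Suppose that $m$ edges span no arc. Then $I$ is consistent on their endpoints. A triangle containing one of the edges is good because there are no arcs, and any other triangle has no error. The type $I(v,\cdot)$ conflicts on each of the $m$ edges. It conflicts on no other pair, since those triangles have no error. This is an induced matching, contradicting the definition of width.

By Fact 2, every matching in $G$ has size $O(\theta_j)$, so $G$ has a vertex cover of that order. The light $i$-live triangles at $v$ form a subgraph of $G$ with maximum degree at most $\theta_i$. This proves the claim.

We now split the load into a part bounded at each vertex and a part bounded in total. Light $0$-live triangles contribute $O(\theta_0\theta_j)$ at each vertex. Heavy ones contribute $O(\theta_0Y)$ in total.

A pair of $H_i\setminus H_{i+1}$ lies in at least $\theta_i/8$ heavy $(i+1)$-live triangles, or in that many light ones.

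- By (iii), there are $O(Y)$ pairs of the first kind for each $i$.
- For each $i<j$, the claim shows that each vertex has $O(\theta_j)$ pairs of the second kind.
- For $i\ge j$, a pair of the second kind is an error by (i). It lies in a light triangle, so its endpoints are low. Each vertex has at most $t$ such pairs over all these rounds.

Since $L\le\theta_0$, the part bounded in total is $O(\theta_0Y)$. For $t\ge1$, the other part is $O(\theta_0\theta_j)=O(\theta_0^2t)$ at each vertex. For $t=0$ there are no light triangles, and that part is zero. ∎

## 5 Cost of Algorithm 1

Let $T$ be the output. A pair is *changed* if $T$ and $I$ differ on it. The algorithm ensures the following property:

$$\text{if }a\in U_j,\ s\in B_j,\text{ and }as\text{ is changed, then }as\text{ is exposed and hence lies in }D.\tag{1}$$

By (G2), every vertex of $U_j$ has at most $\Delta_j$ neighbors in $D$.

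**Lemma 3.** *For distinct $a,b\in U_j$, the set $W(a,b,T(a,b))$ has $O(L\Delta_j)$ vertices in $U_j$.*

*Proof.* Suppose a witness $s\in B_j$ lies outside $N_D(a)\cup N_D(b)$. By (1), neither $as$ nor $bs$ is changed, so $abs$ is bad in $T$. This is impossible. Now apply (G4), and add the at most $2\Delta_j$ excluded neighbors. ∎

### 5.1 Cost within a class

**Lemma 4.** *A general insertion at level $j$ drops $O(L\Delta_j)$ vertices.*

*Proof.* Let $v$ be the inserted vertex, and consider $X_j$ and $\Gamma$ at that time.

*Conflicts inside $X_j$.* Take a matching in $\Gamma[X_j]$, and discard the at most $\Delta_j$ edges that meet $N_D(v)$. Draw an arc from $e=ab$ to $e'$ if $e'$ meets

$$N_D(a)\cup N_D(b)\cup W(a,b,T(a,b)).$$

By Lemma 3, the out-degree is $O(L\Delta_j)$.

Suppose that $m$ edges span no arc. Label these edges by $T$, and label the other pairs of their endpoints by $I$. A triangle containing a matching edge is good because its third vertex is not a witness. Every other triangle is good because it avoids $D$. So this labeling is consistent.

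Over this labeling, the type $I(v,\cdot)$ conflicts on the matching edges. It conflicts nowhere else, since the remaining triangles at $v$ avoid $D$. This contradicts the definition of width. By Fact 2, the matching has $O(L\Delta_j)$ edges.

*Conflicts with anchors.* Remove from $X_j$ the set $N_D(v)$ and the endpoints of the algorithm's maximal matching. Let $Z$ be the set of remaining vertices that have a $\Gamma$-neighbor in $B_j$. Both $Z$ and $B_j$ are independent in $\Gamma$.

Choose an inclusion-minimal subset of $B_j$ that dominates $Z$. Each of its members has a private neighbor in $Z$, and these pairs form an induced matching. The subset therefore has fewer than $m$ members. It suffices to bound the number of neighbors $b\in Z$ of one anchor $s\in B_j$.

If $r(s)\le j$, then either $b\in N_D(s)$, or $sb$ is unchanged by (1) and $b\in W(v,s,T(v,s))$. Lemma 3 leaves $O(L\Delta_j)$ choices of $b$.

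If $r(s)>j$, then neither $vs$ nor $bs$ is exposed, because $v$ and $b$ have level $j$. Both pairs are unchanged and lie outside $H_0$. Also $vb\notin D$. A conflict would make $vsb$ a $0$-live triangle and force $vb\in D$. So $s$ has no neighbor in $Z$. ∎

### 5.2 Cost between classes

The next lemma applies regardless of how labels were filled in.

**Lemma 5.** *The changed pairs inside $U_j$ form a graph of maximum degree at most $d_j=O((j+1)L\Delta_j)$.*

*Proof.* Partition $U_j$ into its clean vertices and the classes $X_0,\ldots,X_j$. No pair of clean vertices is changed. By Lemma 4, any $N$ vertices in one of these parts span $O(L\Delta_jN)$ changed pairs.

Fix $a\in U_j$ and one part. Let $Z$ consist of the vertices $b$ in that part for which $ab$ is changed and $ab\notin D$. Draw an arc from $b$ to $b'$ if $bb'$ is changed, if $bb'\in D$, or if $b'\in W(a,b,T(a,b))$. By Lemma 3 and the preceding paragraph, there are $O(L\Delta_j|Z|)$ arcs.

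Suppose that $m$ vertices span no arc. On these vertices $T$ equals $I$. Give each of them, $b$, the two distinct labels $T(a,b)$ and $I(a,b)$. No choice of labels creates a conflict on a pair $bb'$:

- If both labels come from $T$, the triangle is good because $T$ is consistent.
- If both come from $I$, the triangle is good because it avoids $D$.
- If $b$ uses $T$ and $b'$ uses $I$, the triangle is good because $b'\notin W(a,b,T(a,b))$.

These $m$ vertices are therefore shattered, a contradiction. Fact 2 gives $|Z|=O(L\Delta_j)$. Sum over the $j+2$ parts, and add the at most $\Delta_j$ pairs of $D$ at $a$. ∎

### 5.3 Proof of Theorem 2

Let $x$ be the disagreement vector of $T$, and let $y$ be that of any consistent $T^*$. Fix $k$, and let $t$ be the $k$th largest entry of $y$. With $Y$ and $a_t$ as in Lemma 2,

$$\mathrm{Top}_k(y)\ge\max\{kt,Y\}.$$

Let $j_0$ be the least index with $\Delta_{j_0}\ge32a_t$, or $2L$ if that is smaller. Assign each changed pair to the larger of the levels of its endpoints.

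By (G3) and Lemma 5, level $j$ is assigned $O(L^2\Delta_jn_j)$ pairs. By (G2), a vertex of rank $j>j_0$ has $h(v)\ge\Delta_j/32\ge2a_t$, so $\Delta_j\le64(h(v)-a_t)$. Lemma 2 then bounds the number of pairs assigned above $j_0$ by

$$O(L^2)\sum_{j>j_0}\Delta_jn_j=O(L^2\theta_0Y).\tag{2}$$

If $t\ge1$, the remaining pairs contribute at most

$$k\,d_{j_0}=O\big(kL^2(\Delta_0+\theta_0^2t)\big)\tag{3}$$

to $\mathrm{Top}_k(x)$.

If $t=0$, then $j_0=0$, and every remaining changed pair meets $X_0$. Each vertex of $X_0$ has positive load, since it has rank $0$ and failed the test for clean insertion. Lemma 2 gives $|X_0|=O(\theta_0Y)$. The number of remaining pairs is at most

$$d_0|X_0|=O(L\Delta_0\theta_0Y).\tag{4}$$

Substituting $\theta_0=O(L^2/\varepsilon)$ and $\Delta_0=O(L^3/\varepsilon^3)$ in (2)–(4) gives

$$\mathrm{Top}_k(x)=O(L^6/\varepsilon^4)\cdot\mathrm{Top}_k(y).$$

This holds for all $k$ and all $T^*$ on the same good event. Ky Fan's principle completes the proof. ∎

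## 6 Conclusion

For triangle problems with amalgamation, a condition on three labels determines whether a sample makes local objectives approximable online. The same condition determines whether good all-norms solutions exist offline.

Several questions remain. We have not optimized the powers of $\log n$ and $1/\varepsilon$, although some dependence on both is necessary already for correlation clustering [DMN25]. Our lower bounds do not classify the $\ell_1$ objective on its own. We also leave open problems without amalgamation, and problems whose obstructions have more than three vertices.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $X$ be a sum of independent variables in $[0,M]$, with mean $\mu$. By Bernstein's inequality, there is an absolute constant $C_0\ge2$ such that

$$|X-\mu|\le\mu/10+C_0ML\tag{5}$$

fails with probability at most $2^{-10L}$. Take $C=100C_0$.

**(G1).** The graph $H_{j+1}$ is independent of $R_j$. Apply (5) to the sampled count for each pair. A pair that passes the test lies in at least $\theta_j/4$ triangles that are $(j+1)$-live, and in none that is $j$-live. A pair that fails it lies in at most $\theta_j$ triangles that are $(j+1)$-live. The upper bound for $j=L$ holds because $\theta_L\ge n$.

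**(G2).** Fix $H_0$. Apply (5) to the first term of $\hat h(v)$. For the second term, reveal $R'$ and then $R''$, applying (5) each time. By (G1), each vertex contributes at most $\theta_0$ to either sum. We obtain

$$h(v)/2-\Delta_0/8\le\hat h(v)\le2h(v)+\Delta_0/8.$$

The definition of rank gives both bounds on $h(v)$. Since $h(v)\le n^2$ and $\Delta_0\ge32$, ranks are at most $2L$.

**(G3).** Fix all ranks. By (5) for $R'''$, a large rank has $n_j\ge L\Delta_j/2$, and any other rank has $n_j\le2L\Delta_j$. By (5) for the marks, a large rank has $O(n_j/\Delta_j)$ candidates. A vertex of level $j$ has rank $j$ or is a $D$-neighbor of an anchor of rank $j$. Each such anchor has at most $\Delta_j$ neighbors in $D$.

**(G4).** Fix everything except the marks; this determines $Q$. Reveal the marks of the vertices of rank above $j$, which determines the set $A'$ of anchors of those ranks.

Let $Q'$ consist of the vertices of $Q$ whose rank is large and at most $j$, and which have no exposed pair with respect to $A'$. The ranks up to $j$ that are not large contain at most $4L\Delta_j$ vertices in total. Hence $|Q\cap U_j|\le|Q'|+4L\Delta_j$. Suppose that $|Q'|\ge CL\Delta_j$. We show that $Q'$ is very likely to meet $B_j$.

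Continue the scan over all vertices, revealing each mark in turn. Call $w\in Q'$ *blocked* if it has an exposed pair when its turn comes. A blocked vertex has a $D$-neighbor $s$ that is a candidate, with $r(w)\le r(s)\le j$. The number of blocked vertices is therefore at most

$$\sum_{s:\,r(s)\le j}\mathbf 1[u_s\le q_{r(s)}]\cdot|\{w\in Q'\cap N_D(s):r(w)\le r(s)\}|.$$

The summands are independent and at most $\Delta_j$. Each $w$ contributes at most $\Delta_{r(w)}q_{r(w)}=1/8$ to the mean. By (5), at most half of $Q'$ is blocked.

Whether $w$ is blocked is determined before its mark is revealed. If it is not blocked, it joins $B_j$ with probability $q_j$. The probability that at least $|Q'|/2$ vertices are unblocked and none joins is at most $e^{-q_j|Q'|/2}\le2^{-10L}$.

We have used at most $20\cdot2^{3L}$ estimates. A union bound finishes the proof. ∎

### A.2 The examples and Corollary 3

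**Ultrametrics.** A missing distance $uv$ can be set to $\min_w\max\{T(u,w),T(w,v)\}$, or to its input value if there is no third vertex. This gives amalgamation using only values already seen. We may thus take $\Sigma$ to be the set of input values, and $L=\lceil3\log_2n\rceil$.

No pair $ab$ is shattered. One of the two labels at $a$ differs from $T(a,b)$, and that label determines the label at $b$.

Now suppose that $a_1b_1,a_2b_2$ is an induced matching of conflicts for $\tau$, with $\tau(a_1)$ the smallest of the four values. For $u\in\{a_2,b_2\}$, the absence of a conflict on $a_1u$ forces $\tau(u)=\max\{\tau(a_1),T(a_1,u)\}$. These values have no conflict on $a_2b_2$, a contradiction. The width is at most $2$, and Theorem 2 gives Corollary 3. Correlation clustering is the case of two distances.

**Rankings.** Two insertions into a ranking can always be combined, with or without ties. Two distinct labels from a new vertex can occur on an untied pair in only one order, and cannot occur on a tied pair. So there is no free triple.

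**Synchronization.** Labels are group elements, reversal is inversion, and a triangle is good when its product is the identity. Consistent labelings have the form $T(u,v)=g_u^{-1}g_v$, which gives amalgamation. One value of a valid type determines all the others, so there is no free triple.

**The negative examples.** For triangle-free graphs, fill in a non-edge, and take $(\alpha,\alpha',\delta)=(\text{edge},\text{non-edge},\text{non-edge})$. For partial orders, fill in the relation forced by transitivity, or incomparability $\parallel$ if none is forced, and take $(<,\parallel,\parallel)$. For metrics with distances in $\{1,2,3\}$, fill in $2$ and take $(1,2,2)$.

## B Free Triples and Width

**Lemma 6.** *A problem with no free triple has finite width.*

*Proof.* By Ramsey's theorem, a sufficiently large shattered set contains a three-vertex chain whose vertices have the same two labels. This is a free triple.

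Next, let $a_ib_i$ be a sufficiently large induced matching in the conflict graph of $\tau$. By Ramsey's theorem, pass to $2|\Sigma|+3$ edges such that the $a_i$ form a $\delta$-chain and $\tau(a_i)=\alpha$ for all $i$. Restrict $\tau$ to the $a_i$ with $i$ odd and the $b_i$ with $i$ even. This restriction is valid, so it extends to a valid type on all endpoints.

For even $i$, the extension differs from $\alpha$ at $a_i$, since otherwise $a_ib_i$ would be a conflict. Two even indices receive the same value $\alpha'$. All four ordered combinations of $\alpha$ and $\alpha'$ now occur on pairs of the chain. So $(\alpha,\alpha',\delta)$ is a free triple. ∎

Theorem 2 and Lemma 6 prove Theorem 1(1).

**Lemma 7.** *If there is a free triple, then for every $N$ some conflict graph has an induced matching with $N$ edges.*

*Proof.* Let $(\alpha,\alpha',\delta)$ be free. Given a label $\gamma$, call $(\xi,\lambda)$ *compatible* if the triangle with

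$$T(x,w)=\gamma,\qquad T(x,b)=\xi,\qquad T(w,b)=\lambda$$

is good. The labels $\alpha$ and $\alpha'$ are not interchangeable. After swapping them if necessary, we can fix $\gamma$ and $\eta$ so that $(\alpha,\eta)$ is compatible and $(\alpha',\eta)$ is not.

Take a long $\delta$-chain with middle vertex $b_0$. Add a vertex $x$ with label $\alpha$ to $b_0$, and with labels alternating between $\alpha$ and $\alpha'$ on each side. Add $w$ with $T(x,w)=\gamma$ and $T(w,b_0)=\eta$, and fill in its other labels.

Divide the left side into consecutive blocks of two vertices on which $x$ has labels $(\alpha,\alpha')$. Two blocks receive the same labels $(\lambda_0,\lambda)$ from $w$. Thus all four ordered combinations of the *states* $(\alpha,\lambda_0)$ and $(\alpha',\lambda)$ occur on pairs of the chain. Consequently, the pair $xw$ can be attached consistently to any $\delta$-chain with any pattern of these two states. The right side gives labels $(\mu_0,\mu)$ with the same property.

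**Case 1: $(\alpha,\lambda)$ or $(\alpha,\mu)$ is incompatible.** Assume the former; the other case is identical. Take a $\delta$-chain with one vertex $b_J$ for each $J\subseteq[N]$. For each $i\in[N]$, attach a copy $x_iw_i$ of $xw$. Use state $(\alpha,\lambda_0)$ at $b_J$ if $i\in J$, and state $(\alpha',\lambda)$ otherwise. Combine these labelings over the chain by Fact 1.

Consider the type with value $\bar\alpha$ at every $x_i$ and $\bar\lambda$ at every $w_i$. It conflicts on each pair $x_iw_i$. On any two vertices with different indices it agrees with the type of some $b_J$, so it has no other conflict.

**Case 2: both are compatible.** Now $\lambda$ and $\mu$ are each compatible with both $\alpha$ and $\alpha'$. The type $(\lambda,\ldots,\lambda,\eta,\mu,\ldots,\mu)$ is valid on a $\delta$-chain, because each of its ordered pairs of values occurred in the type of $w$.

Take a $\delta$-chain $b_1,\ldots,b_N$ and a vertex $x$ with label $\alpha$ to all of it. For each $i$, attach $w_i$ with $T(x,w_i)=\gamma$ and with the type above, placing $\eta$ at $b_i$. Combine these labelings over $\{x,b_1,\ldots,b_N\}$ by Fact 1.

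Consider the type with value $\alpha'$ at every $b_i$ and $\gamma$ at every $w_i$. It has no conflict on the chain, since the triple is free. It has none among the $w_i$, where it agrees with $x$. It conflicts on $w_ib_l$ exactly when $i=l$. ∎

## C Lower Bounds

### C.1 The construction

**Lemma 8.** *Suppose there is a free triple. For every $N\ge5$ there are consistent labelings $T,T^\circ$ of $\{a_i,b_i:i\le N\}$ and a type $\tau$ such that:*

- *$T$ and $T^\circ$ differ only on the pairs $a_ib_i$;*
- *$\tau$ is valid over $T^\circ$;*
- *over $T$, the type $\tau$ conflicts on every pair $a_ib_i$.*

*Proof.* By Lemma 7 and Ramsey's theorem, there is an induced matching of conflicts $a_ib_i$, $i\le N$, that is homogeneous in the following sense. The values $\tau(a_i)$, $\tau(b_i)$, and $T(a_i,b_i)$ do not depend on $i$. The four labels between the $i$th and $l$th pairs do not depend on $i<l$.

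Add a vertex $x$ of type $\tau$, and erase the label of $a_3b_3$. The set $\{x,a_1,b_2,a_3,b_3,a_4,b_5\}$ has no bad triangle, so amalgamation supplies a label $\zeta$ for $(a_3,b_3)$. Obtain $T^\circ$ by giving every $(a_i,b_i)$ the label $\zeta$.

By homogeneity, each triangle containing a matching pair is a copy of one of the five triangles on $a_3b_3$ just considered. All other triangles, including those at $x$, were already good. ∎

We also need to duplicate vertices. By Fact 1, there is a consistent labeling in which some vertex has every label to some other vertex. Add many copies of this vertex with the same type. By Ramsey's theorem, three copies form an $\iota$-chain for some label $\iota$. It follows that replacing any vertex of any consistent labeling by an $\iota$-chain of copies preserves consistency.

Replace each $a_i$ and $b_i$ by sets $P_i$ and $Q_i$ of $s$ copies. The *hard input* consists of this enlargement of $T$, followed by one vertex $x$ of type $\tau$. It has $n=2Ns+1$ vertices. Using $T^\circ$ costs at most $s$ at each vertex. Keeping $T$ and giving $x$ any valid type changes at most $2Ns$ pairs. Therefore

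$$\mathsf{OPT}_p\le s\,n^{1/p}\quad(1\le p\le\infty),\qquad \mathsf{OPT}_1\le4Ns.\tag{6}$$

The *easy input* is the same, except that $x$ has a valid type. Its optimum is zero.

### C.2 Proof of Theorem 1(2)

**Part (a).** Take $s=1$. Until $x$ is revealed, the hard and easy inputs are indistinguishable. An algorithm with a finite competitive ratio must therefore copy the input up to that point, with probability one. Each pair $a_ib_i$ labeled by then forces a disagreement at $x$.

In the AOS model, $x$ is unsampled with probability $1-\varepsilon$, and then it has at least $N$ disagreements. In the RO model, $N/3$ of the pairs precede $x$ in expectation. By (6), the ratio is $\Omega(n^{1-1/p})$ in both models.

For the other parts, take $N=s=\Theta(\sqrt n)$. Say that a solution *rewrites* block $i$ if it changes at least $s^2/4$ pairs of $P_i\times Q_i$. On the hard input, a block that is not rewritten gives $x$ at least $s/2$ disagreements. Otherwise $x$ would keep its labels to more than half of each of $P_i$ and $Q_i$, and all pairs between those vertices would have to change.

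**Part (b).** Rewriting a block costs at least $s/4$ at some vertex. On the easy input, this happens with probability at most $4\beta/s$. So with probability at least $1-\varepsilon-4\beta/s$, the vertex $x$ is unsampled and no block is rewritten. This event has the same probability on the hard input. Hence

$$(1-\varepsilon-4\beta/s)\,\frac{s^2}{2}\le cs+\beta,$$

which gives $c+\beta=\Omega(s)$.

**Part (c).** If a solution rewrites at least half the blocks, its $\ell_1$-cost is at least $s^3/4$, while $\mathsf{OPT}_1\le4s^2$. Otherwise $x$ has at least $s^2/4$ disagreements, while $\mathsf{OPT}_\infty\le s$. One of the two ratios is at least $s/16=\Omega(\sqrt n)$. ∎
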